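# Q-linear Convergence of Coordinate Gradient Descent for ℓ₁-regularized Convex Minimization with Incomplete Blocks and Singular Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse estimation often requires minimizing the sum of a smooth convex function and a weighted ℓ₁ norm. Yun and Toh showed that the block coordinate gradient descent (CGD) method with a Gauss-Southwell rule has Q-linearly convergent iterates on such problems. They need diagonal scaling, a nonsingular reduced Hessian, and blocks that eventually contain every coordinate that can be nonzero at a solution. We remove all three conditions. For either Gauss-Southwell rule with unit steps, the iterates converge Q-linearly in an explicit fixed norm if and only if the objective grows quadratically along them. Otherwise the ratio of successive errors tends to one. With constant scalar scaling, we also obtain Q-linear convergence in the Euclidean norm when each block omits a small fraction of the full direction. The admissible fraction depends only on the dimension and not on the conditioning of the problem. Neither result needs a unique solution or strict complementarity. An example shows that the Euclidean conclusion fails for general blocks.

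**Key words.** Coordinate gradient descent, Gauss-Southwell rule, Q-linear convergence, ℓ₁-regularization, quadratic growth

## 1 Introduction

Compressed sensing, sparse regression and feature selection all lead to problems of the form

$$\min_{x\in\Re^n}\ F(x)\stackrel{\rm def}{=}f(x)+\rho^T|x|,\tag{1}$$

where $f$ is convex and continuously differentiable, $\rho\ge0$, and $|x|$ is taken componentwise. The main examples are ℓ₁-regularized least squares and logistic regression. In both, the Hessian of $f$ is often singular and the solution need not be unique.

The convergence of the iterates is well understood for methods that update all coordinates at once. Hale, Yin and Zhang [4] proved Q-linear convergence of a fixed-point method for (1) under rank or nondegeneracy conditions. Bello-Cruz, Li and Nghia [1] proved Q-linear convergence of forward-backward splitting under quadratic growth alone. This condition is equivalent to an error bound; see Drusvyatskiy and Lewis [3]. These arguments use the fact that a full step does not increase the distance to any solution. A step on a proper block can increase it.

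Tseng and Yun [13] introduced the CGD method and proved R-linear convergence of its iterates for the Gauss-Southwell-q rule under an error bound. Later analyses of greedy rules, such as those of Nutini et al. [10] and Karimireddy et al. [6], give rates for the objective values. For cyclic coordinate descent, Tibshirani [12] obtained a contraction per sweep in the Hessian seminorm for the lasso with data in general position. Klopfenstein et al. [7] obtained a local linear rate under nondegeneracy and restricted injectivity.

The result closest to ours is that of Yun and Toh [14, Theorem 3.1], who proved Q-linear convergence of the CGD iterates for both the Gauss-Southwell-r and Gauss-Southwell-q rules. Their hypotheses force the reduced Hessian to be nonsingular. They also require every late block to contain an index set determined by the unknown solution, so that the method eventually takes full proximal gradient steps.

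We make three contributions. First, we characterize Q-linear convergence of the CGD iterates for arbitrary Gauss-Southwell blocks, including single coordinates, and for variable nondiagonal scaling (Theorem 3.1). The error is measured in a fixed norm built from the Hessian at the solution. It follows that R-linear convergence always improves to Q-linear convergence, and that least squares and logistic regression need no rank assumption. Second, for scalar scaling we retain the Euclidean norm under a condition on the blocks that can be checked during the computation (Theorem 3.2). A perturbation argument would allow a block to omit only a fraction of the full direction that vanishes with the inverse condition number. We prove that a fraction depending only on the dimension is enough. For (1) with twice differentiable $f$ and constant scaling, this extends the Q-linear convergence of [1] to incomplete blocks. Third, we show by examples that the change of norm, twice differentiability and convexity cannot be dropped from the first result.

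Section 2 describes the method. Section 3 recalls the known results and proves the new ones. Section 4 contains the examples, and Section 5 lists remaining questions.

We write $\mathcal N=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and its operator norm, $e$ for the vector of ones, and $\Pi_K$ for the Euclidean projection onto $K$. The solution set of (1) is $X^*$ and the optimal value is $F^*$. A sequence converges Q-linearly in a norm if the limit superior of the ratio of successive errors in that norm is less than one.

## 2 Block Coordinate Gradient Descent Method

This section recalls the method of [13, 14] and derives the descent estimate that we need. Let

$$\ell_x(d)=\nabla f(x)^Td+\rho^T|x+d|-\rho^T|x|.$$

For a symmetric $H\succ0$ and a nonempty $\mathcal J\subseteq\mathcal N$, let $d^H(x;\mathcal J)$ be the solution and $q^H(x;\mathcal J)$ the optimal value of

$$\min_d\{\ell_x(d)+\tfrac12d^THd\mid d_j=0\ \ \forall j\notin\mathcal J\}.\tag{2}$$

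Then $d^H(x;\mathcal N)=0$ if and only if $x\in X^*$.

**CGD method.** Given $x^k$, choose $H^k\succ0$ and a block $\mathcal J^k$, compute $d^k=d^{H^k}(x^k;\mathcal J^k)$, and set $x^{k+1}=x^k+\alpha^kd^k$.

For a diagonal $D^k\succ0$ and a fixed $\upsilon\in(0,1]$, the Gauss-Southwell-r and Gauss-Southwell-q rules are, respectively,

$$\|d^{D^k}(x^k;\mathcal J^k)\|_\infty\ge\upsilon\|d^{D^k}(x^k;\mathcal N)\|_\infty,\tag{3}$$

$$q^{D^k}(x^k;\mathcal J^k)\le\upsilon\, q^{D^k}(x^k;\mathcal N).\tag{4}$$

**Assumption 1** *There are constants $0<\underline\zeta\le1\le\bar\zeta$, $\sigma\in(0,1)$ and $\gamma\in[0,1)$ such that, for all $k$:*

**(a)** *the eigenvalues of $H^k$ and $D^k$ lie in $[\underline\zeta,\bar\zeta]$;*

**(b)** *$\mathcal J^k$ satisfies (3) or (4);*

**(c)** *$\alpha^k=1$, and the Armijo condition $F(x^{k+1})\le F(x^k)+\sigma\big(\ell_{x^k}(d^k)+\gamma (d^k)^TH^kd^k\big)$ holds.*

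Requiring $\underline\zeta\le1\le\bar\zeta$ loses no generality. Unit steps are also the setting of [14, Theorem 3.1]. They can be enforced by enlarging $H^k$ until the Armijo condition holds [14, Remark 2].

Set $p^k=d^I(x^k;\mathcal N)$ and

$$\chi=2\bar\zeta/\underline\zeta,\qquad c_0=\sigma(1-\gamma)\underline\zeta\upsilon^2\chi^{-4}\in(0,1/16).$$

The next lemma collects standard estimates (cf. [13]) with explicit constants.

**Lemma 2.1** *Under Assumption 1,*

$$F(x^k)-F(x^{k+1})\ge c_0\max\{\|d^k\|^2,\|p^k\|_\infty^2\}\quad\forall k.\tag{5}$$

**Proof.** Let $H,H'$ have eigenvalues in $[\underline\zeta,\bar\zeta]$, and let $d=d^H(x;\mathcal J)$ and $d'=d^{H'}(x;\mathcal J)$. The optimality conditions of (2) give

$$\ell_x(d)\le-d^THd,\qquad (Hd-H'd')^T(d-d')\le0.$$

The second inequality implies $\underline\zeta\|d\|^2\le d^T(H+H')d'$, so $\|d\|\le\chi\|d'\|$. For diagonal matrices this comparison also holds in each component, by taking $\mathcal J$ to be a singleton.

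The first inequality and the Armijo condition give

$$F(x^k)-F(x^{k+1})\ge-\sigma(1-\gamma)\ell_{x^k}(d^k)\ge\sigma(1-\gamma)\max\{\underline\zeta\|d^k\|^2,\,-q^{H^k}(x^k;\mathcal J^k)\}.$$

Under (3), two uses of the comparison give $\|p^k\|_\infty\le\chi^2\upsilon^{-1}\|d^k\|$. Under (4), insert $(2/\chi)d^{D^k}(x^k;\mathcal J^k)$ in (2). Since $(2/\chi)H^k\preceq D^k$, we get

$$-q^{H^k}(x^k;\mathcal J^k)\ge-\frac2\chi q^{D^k}(x^k;\mathcal J^k)\ge\frac{\upsilon\underline\zeta}{\chi}\|d^{D^k}(x^k;\mathcal N)\|^2\ge\frac{\upsilon\underline\zeta}{\chi^3}\|p^k\|^2.$$

In both cases (5) follows. ∎

## 3 Convergence Analysis

Throughout this section we impose Assumption 1 and the following assumption on the problem.

**Assumption 2** *$X^*\ne\emptyset$, and for some $\epsilon>0$ the gradient $\nabla f$ is $L$-Lipschitz on the set of points within distance $\epsilon$ of $\{x\mid F(x)\le F(x^0)\}$.*

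By (5), $d^k\to0$ and $p^k\to0$. Let $x^*$ be a cluster point of $\{x^k\}$. One exists whenever $X^*$ is bounded, because the level sets of $F$ are then bounded. Continuity of $d^I(\cdot\,;\mathcal N)$ gives $x^*\in X^*$, and hence $F(x^k)\downarrow F^*$. If some iterate is optimal, the sequence is constant from then on. We exclude this case of finite termination.

Write

$$z^k=x^k-x^*,\qquad g^*=\nabla f(x^*),\qquad \bar P=\{i\mid |g_i^*|=\rho_i\},\qquad m=|\bar P|.$$

Optimality of $x^*$ means that $|g_i^*|\le\rho_i$ and $\rho_i|x_i^*|+g_i^*x_i^*=0$ for all $i$. The critical cone is $K=K_1\times\cdots\times K_n$, where

$$K_i=\begin{cases}\{0\}& i\notin\bar P,\\ \{t\mid g_i^*t\le0\}& i\in\bar P,\ x_i^*=0,\\ \Re& x_i^*\ne0.\end{cases}$$

We say that *strict complementarity* holds if $K$ is a subspace.

### 3.1 Known Convergence Results

We state the theorem of Yun and Toh for comparison.

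**Proposition 3.1** ([14, Theorem 3.1]) *Suppose that $f$ is $C^2$ on the set in Assumption 2, that $H^k=D^k\succeq LI$, that $\sigma\le1/2$, and that $x^*$ is the limit of $\{x^k\}$. Let $Q^k=I-(H^k)^{-1}\int_0^1\nabla^2f(x^*+tz^k)\,dt$. Assume that*

**(i)** *$\|Q^k\|\le1$ for all $k$;*

**(ii)** *$\limsup_k\|Q^k_{\bar P\bar P}\|<1$;*

**(iii)** *$\bar P\subseteq\mathcal J^k$ for all large $k$.*

*Then $\{x^k\}$ converges Q-linearly in the Euclidean norm.*

Condition (ii) forces $(\nabla^2f(x^*))_{\bar P\bar P}\succ0$. The existence of the limit is inferred in [14, Lemma 3.4] from $d^k\to0$, which is not sufficient in general. We do not use that lemma, and we assume only that $x^*$ is a cluster point.

We do use Hoffman's bound [5]. If $C$ is a polyhedron and $Z=\{x\in C\mid Ex=b\}$ is nonempty, then there is a constant $c$ such that $\operatorname{dist}(x,Z)\le c\|Ex-b\|$ for all $x\in C$.

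### 3.2 New Convergence Results for General Blocks

Define $h(x)=f(x)-f(x^*)-(g^*)^T(x-x^*)$. Then

$$F(x)-F^*=h(x)+\sum_i(\rho_i|x_i|+g_i^*x_i),\tag{6}$$

and every term on the right is nonnegative. Let $C^*$ be the polyhedron on which the sum vanishes. Note that $C^*-x^*\subseteq K$.

The first lemma is an identification result of the kind found in [4, 9, 14]. It does not need convergence of the iterates.

**Lemma 3.1** **(a)** *For all large $k$, we have $x^k\in C^*$ and*

$$F(x^k)-F^*=h(x^k)\le(1+L)\|p^k\|\operatorname{dist}(x^k,X^*).\tag{7}$$

**(b)** *For all $x=x^*+z$ near $x^*$ and all diagonal $D$ with entries in $[\underline\zeta,\bar\zeta]$,*

$$z+d^D(x;\mathcal N)=\Pi_K\big(z-D^{-1}(\nabla f(x)-g^*)\big).\tag{8}$$

**Proof.** (a) By (6), $h(x^k)\to0$. Moving a distance $t\in(0,\epsilon]$ from $x^k$ along $-\nabla h(x^k)$ gives

$$0\le h(x^k)-t\|\nabla h(x^k)\|+Lt^2/2.$$

Letting $k\to\infty$ and then $t\to0$ shows that $\nabla f(x^k)\to g^*$.

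If $i\in\mathcal J^k$ and $x_i^{k+1}\ne0$, optimality in (2) gives

$$\rho_i\operatorname{sgn}(x_i^{k+1})+g_i^*=(g^*-\nabla f(x^k)-H^kd^k)_i.$$

The right side tends to zero and the left side takes finitely many values, so both vanish for large $k$. Thus every late update of coordinate $i$ leaves $\rho_i|x_i|+g_i^*x_i=0$. A coordinate that is selected only finitely often is eventually constant, and so equals $x_i^*$. Hence $x^k\in C^*$ for large $k$, and (6) gives the equality in (7).

Let $\bar x$ be the solution nearest to $x^k$. By (6), $\bar x$ minimizes $h$, so $\|\nabla h(x^k)\|\le L\|x^k-\bar x\|$. Since $x^k\in C^*$, we have $\nabla h(x^k)\in\partial\ell_{x^k}(0)$. Also $-p^k\in\partial\ell_{x^k}(p^k)$. Therefore

$$\begin{aligned}F^*-F(x^k)\ge\ell_{x^k}(\bar x-x^k)&\ge\ell_{x^k}(p^k)-(p^k)^T(\bar x-x^k-p^k)\\&\ge\nabla h(x^k)^Tp^k-(p^k)^T(\bar x-x^k),\end{aligned}$$

which proves (7).

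(b) Put $w=z-D^{-1}(\nabla f(x)-g^*)$. The $i$th component of $x+d^D(x;\mathcal N)$ is obtained by soft thresholding $x_i^*-g_i^*/D_{ii}+w_i$ at level $\rho_i/D_{ii}$. In each of the three cases defining $K_i$, this equals $x_i^*+\Pi_{K_i}(w_i)$ once $w_i$ is small, uniformly in $D$. ∎

From now on we assume that $f$ is twice differentiable at the single point $x^*$, and write $A=\nabla^2f(x^*)\succeq0$. The next lemma shows that the quadratic model always has a positive rate constant, even when $A$ is singular.

**Lemma 3.2** *Let $p_0(z)=\Pi_K(z-Az)-z$. There is a $\mu\in(0,1]$, depending only on $A_{\bar P\bar P}$ and $K$, such that*

$$\|p_0(z)\|_\infty^2\ge\mu\,z^TAz\quad\forall z\in K.$$

**Proof.** On $K$, both sides involve $A$ only through $A_{\bar P\bar P}$. The cone $K$ is a finite union of polyhedral cones on each of which $p_0$ is linear. Applying Hoffman's bound on each of them gives a constant $c$ such that every $z\in K$ is within $c\|p_0(z)\|_\infty$ of a zero $z'$ of $p_0$.

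Since $K$ is a convex cone, $z'=\Pi_K(z'-Az')$ implies $(z')^TAz'=0$, and hence $Az'=0$. Thus

$$z^TAz=(z-z')^TA(z-z')\le c^2\|A\|\|p_0(z)\|_\infty^2.\qquad∎$$

Define

$$\theta=\sqrt{1-2c_0\mu}\in(0,1),\qquad t_*=(1-\theta)\sqrt{2c_0},\qquad \|z\|_{A,\eta}=\sqrt{z^TAz+\eta\|z\|^2}.$$

Our first theorem uses none of conditions (i)–(iii) of Proposition 3.1.

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold, that the CGD method does not terminate finitely, and that $f$ is twice differentiable at a cluster point $x^*$ of $\{x^k\}$. Then exactly one of the following holds.*

**(a)** *$x^k\to x^*$, and for every $\eta\ge0$,*

$$\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|_{A,\eta}}{\|x^k-x^*\|_{A,\eta}}\le\theta\sqrt{1+\eta/t_*^2}.\tag{9}$$

*In particular, convergence is Q-linear in the norm $\|\cdot\|_{A,\eta}$ whenever $0<\eta\le(1-\theta^2)t_*^2$.*

**(b)** *$\|x^{k+1}-x^k\|/\|x^k-x^*\|\to0$. In particular, the ratio of successive distances to $x^*$ tends to one in every norm.*

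*Moreover, (a) holds if and only if there are $\nu,\delta>0$ such that*

$$F(x^k)-F^*\ge\nu\operatorname{dist}(x^k,X^*)^2\quad\text{for all large $k$ with }\|x^k-x^*\|\le\delta.\tag{10}$$

**Proof.** Let $r_k=\sqrt{2(F(x^k)-F^*)}$, $t_k=r_k/\|z^k\|$ and $M=(2c_0)^{-1/2}$. By (5),

$$\|d^k\|\le Mr_k.\tag{11}$$

We first show that

$$r_{k+1}\le\theta r_k+o(\|z^k\|)\quad\text{as }k\to\infty.\tag{12}$$

It suffices to prove this along subsequences on which $\|z^k\|$ is bounded away from zero, and along those on which $z^k\to0$. The first case follows from $r_{k+1}\to0$. In the second, Lemma 3.1 and twice differentiability give

$$z^k\in K,\qquad r_k^2=(z^k)^TAz^k+o(\|z^k\|^2),\qquad p^k=p_0(z^k)+o(\|z^k\|).\tag{13}$$

By Lemma 3.2, $\|p^k\|_\infty^2\ge\mu r_k^2-o(\|z^k\|^2)$. Then (5) gives $r_{k+1}^2\le\theta^2r_k^2+o(\|z^k\|^2)$, which proves (12).

*Case (1): $\liminf t_k<t_*$.* Choose $t$ with $\liminf t_k<t<t_*$. Then $1-Mt>\theta$, so $\theta'=\theta/(1-Mt)<1$. Whenever $t_k\le t$, (11) gives $\|z^{k+1}\|\ge(1-Mt)\|z^k\|$, and (12) gives

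$$t_{k+1}\le\theta't_k+o(1).$$

For large $k$, therefore, $t_k\le t$ implies $t_{k+1}\le t$. Since $t_k\le t$ infinitely often, it holds for all large $k$. The last display then gives $t_k\to0$, and (b) follows from (11).

*Case (2): $\liminf t_k\ge t_*$.* Since $r_k\to0$, we have $z^k\to0$. By (12) and (13),

$$\limsup_k\frac{r_{k+1}}{r_k}\le\theta,\qquad \frac{(z^k)^TAz^k}{r_k^2}\to1.\tag{14}$$

Hence $\|z^{k+1}\|_{A,\eta}^2\le(1+\eta/t_*^2+o(1))r_{k+1}^2$ and $\|z^k\|_{A,\eta}^2\ge(1-o(1))r_k^2$. This proves (9). For $\eta\le(1-\theta^2)t_*^2$, the square of the bound in (9) is at most $\theta^2(2-\theta^2)<1$. In particular, (a) and (b) exclude each other.

In Case (2), condition (10) follows from $\|z^k\|\ge\operatorname{dist}(x^k,X^*)$. Conversely, suppose (10) holds. For large $k$ with $\|z^k\|\le\delta$, (7) gives

$$F(x^k)-F^*\le n(1+L)^2\nu^{-1}\|p^k\|_\infty^2.$$

By (5), $r_{k+1}\le\vartheta r_k$ for these $k$, with a fixed $\vartheta\in(0,1)$. Since $x^*$ is a cluster point, we can choose a large $k$ with $\|z^k\|+Mr_k/(1-\vartheta)\le\delta$. By (11) and induction, all later iterates stay within $\delta$ of $x^*$ and the steps are summable. Thus $x^j\to x^*$ and $\|z^j\|\le Mr_j/(1-\vartheta)$ for $j\ge k$. So $t_j$ does not tend to zero, which rules out Case (1). ∎

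The separation into two cases is a discrete analogue of the alternative between stable and neutral modes used by Merle and Zaag [8].

**Corollary 3.1** **(a)** *In the setting of Theorem 3.1, alternative (a) holds whenever $\{x^k\}$ converges R-linearly.*

**(b)** *Let $f(x)=\psi(Ex)+b^Tx$, where $\psi$ is $C^2$ with positive definite Hessian everywhere, and let $X^*$ be nonempty and bounded. Under Assumption 1, the CGD method either terminates finitely or satisfies alternative (a).*

**Proof.** Alternative (b) implies $\|z^k\|^{1/k}\to1$, which proves the first claim.

For the second, the level sets are bounded, so Assumption 2 holds and a cluster point exists. For $x\in C^*$ near $x^*$, we have $F(x)-F^*=h(x)\ge c\|E(x-x^*)\|^2$ with some $c>0$. By (6), the set $\{x\in C^*\mid Ex=Ex^*\}$ lies in $X^*$. Hoffman's bound and Lemma 3.1(a) now give (10). ∎

Part (b) covers least squares with positive ℓ₁ weights and any data matrix. It also covers ℓ₁-regularized logistic regression with an unpenalized intercept whenever both labels occur.

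**Remark 1** The constant $\theta$ is conservative because it covers all admissible $H^k$. By (14), in alternative (a) the Q-factor of the iterates in $\|\cdot\|_{A,0}$ is exactly the square root of the Q-factor of the objective values. Any sharper Q-factor for the values, such as those in [10], therefore passes to the iterates.

### 3.3 New Convergence Results in the Euclidean Norm

For diagonal $H^k$, we measure the part of the full direction that the blocks omit by

$$\omega=\limsup_{k\to\infty}\frac{\|d^{H^k}(x^k;\mathcal N)-d^k\|}{\|d^{H^k}(x^k;\mathcal N)\|}.\tag{15}$$

When $x^k\to x^*$, Lemma 3.1 shows that the full direction eventually vanishes outside $\bar P$. So condition (iii) of Proposition 3.1 implies $\omega=0$.

On an ill-conditioned problem the full direction can be nearly orthogonal to the error. Omitting a tiny part of it can then increase the error. The next lemma shows that this near orthogonality occurs only finitely often, whatever the conditioning.

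In the lemma, $K$ is any closed convex cone in $\Re^m$, and

$$\bar\omega=\begin{cases}1/(4m^{3/2})&\text{if }K=\Re^m,\\ 50^{-3N},\ \text{ where }N=161^m,&\text{otherwise.}\end{cases}\tag{16}$$

The proof for $K=\Re^m$ adapts the analysis of the power method. The general proof counts separated directions on the sphere, in the spirit of length estimates for self-contracted curves [2].

**Lemma 3.3** *Let $0\preceq B\preceq I$, $T(z)=\Pi_K(z-Bz)$ and $G(z)=z-T(z)$. Then*

$$\|G(z)\|^2\le z^TG(z),\qquad\|T(z)\|^2\le\|z\|^2-z^TG(z)\qquad\forall z\in K.\tag{17}$$

*Suppose that $z^k\in K\setminus\{0\}$, $z^k\to0$, $\inf_k\|G(z^k)\|/\|z^k\|>0$, and*

$$\|z^{k+1}-T(z^k)\|\le\bar\omega\|G(z^k)\|\quad\forall k.\tag{18}$$

*Then $(z^k)^TG(z^k)\ge2\bar\omega\|z^k\|\|G(z^k)\|$ for all large $k$.*

**Proof.** For $z\in K$, we have $z/2\in K$ and $\|(z-Bz)-z/2\|\le\|z\|/2$. Hence $\|T(z)-z/2\|\le\|z\|/2$. This says that $T(z)^TG(z)\ge0$, which gives both inequalities in (17). Write $G^k=G(z^k)$.

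*Case (1): $K=\Re^m$.* Here $G^k=Bz^k$. Let $\lambda_1\le\dots\le\lambda_r$ be the positive eigenvalues of $B$, and let $y_i^k$ be the coordinates of $G^k$ along corresponding orthonormal eigenvectors. Put

$$Y_k=\max_i|y_i^k|>0,\qquad\delta=\frac1{4m},\qquad\beta=\frac{1+\delta}{1-\delta},$$

and let $i_k$ attain the maximum. Since $\|G^k\|\le\sqrt m\,Y_k$, (18) gives

$$|y_i^{k+1}-(1-\lambda_i)y_i^k|\le\delta\lambda_iY_k.$$

Taking $i=i_k$ and $i=i_{k+1}$, we obtain

$$\big(1-(1+\delta)\lambda_{i_k}\big)Y_k\le Y_{k+1}\le\big(1-(1-\delta)\lambda_{i_{k+1}}\big)Y_k.\tag{19}$$

Thus $\lambda_{i_{k+1}}\le\beta\lambda_{i_k}$.

Split the eigenvalues into groups by cutting wherever $\lambda_{i+1}>\beta\lambda_i$. The eigenvalue $\lambda_{i_k}$ never moves to a higher group, so it eventually stays in one group. The extreme eigenvalues $\lambda_-\le\lambda_+$ of that group satisfy $\lambda_+\le\beta^{m-1}\lambda_-$. For large $k$, (18), (19) and $z^j\to0$ give

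$$\|z^k\|\le(1+\delta)\sqrt m\sum_{j\ge k}Y_j\le\frac{\beta\sqrt m\,Y_k}{\lambda_-},\qquad (z^k)^TG^k=\sum_i\frac{(y_i^k)^2}{\lambda_i}\ge\frac{Y_k^2}{\lambda_+}.$$

Since $\beta^m\le(1+2/(3m))^m<2$, we conclude that $\|z^k\|\|G^k\|\le2m\,(z^k)^TG^k$. This suffices, because $1/(2m)\ge2\bar\omega$.

*Case (2): $K\ne\Re^m$.* We proceed in three steps.

*Step 1: a smooth merit function.* Let $\phi(w)=\frac12w^TBw$ and

$$\Phi(z)=\min_{w\in K}\{\phi(w)+\|w-z\|^2\}.$$

This is a Moreau envelope [11]. It is convex, and its gradient is the 2-Lipschitz map $2(z-w(z))$, where $w(z)$ is the minimizer. It is also positively homogeneous of degree two, and $0\le\Phi(z)\le\|z\|^2$.

The point $T(z)$ minimizes $\phi(w)+\frac12(w-z)^T(I-B)(w-z)$ over $K$, and this function of $w$ has Hessian $I$. Therefore

$$\phi(w)+\tfrac12\|w-z\|^2\ge\phi(T(z))+\tfrac12\|w-T(z)\|^2\quad\forall w\in K.\tag{20}$$

Using (20) with $w=w(z)$, and using $T(z)$ as a trial point in the definition of $\Phi$, we get

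$$\tfrac14\|G(z)\|^2\le\tfrac12\|w(z)-T(z)\|^2+\tfrac12\|w(z)-z\|^2\le\Phi(z)-\phi(T(z))\le\|G(z)\|^2.\tag{21}$$

It follows that, for $z\in K$,

$$\tfrac14\|G(z)\|\le\|\nabla\Phi(z)\|\le3\|G(z)\|,\qquad\tfrac14\|G(z)\|^2\le\Phi(z)\le\tfrac32z^TG(z).\tag{22}$$

The two middle inequalities are immediate from (21). The first follows from convexity and $\Phi(T(z))\le\phi(T(z))\le\Phi(z)-\frac14\|G(z)\|^2$. For the last, (20) with $w=0$ gives $\phi(T(z))\le z^TG(z)-\frac12\|G(z)\|^2$, and we then apply (21) and (17).

Write

$$\Phi_k=\Phi(z^k),\qquad v^k=\nabla\Phi(z^k),\qquad s_k=\|z^{k+1}-z^k\|,\qquad R_k=\Phi_k/\|z^k\|^2\in(0,1].$$

Since $\bar\omega\le1/4$, (18) gives $0<s_k\le\frac54\|G^k\|$ and $\Phi_{k+1}\le\phi(T(z^k))+\frac1{16}\|G^k\|^2$. By (21) and (22),

$$\Phi_k-\Phi_{k+1}\ge\tfrac3{16}\|G^k\|^2\ge\tfrac1{20}s_k\|v^k\|.\tag{23}$$

Also $\|v^{k+1}\|\le\|v^k\|+2s_k\le11\|v^k\|$. By (22), $s_k\le\frac52\sqrt{R_k}\,\|z^k\|$, so

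$$R_k\le1/25\quad\Longrightarrow\quad\|z^{k+1}\|\ge\|z^k\|/2.\tag{24}$$

Since $\Phi_{k+1}\le\Phi_k$ and $R_{k+1}\le1$, it follows that $R_{k+1}\le25R_k$ for all $k$.

*Step 2: two nearly monotone quantities.* With $C=50^N$, we claim that

$$\|v^l\|\le C\|v^k\|\quad\text{and}\quad R_l\le CR_k\qquad\forall\, l\ge k.\tag{25}$$

Let $a_i$ denote either $\|v^i\|$ or $R_i$, so that $0<a_{i+1}\le25a_i$. Suppose $a_l>Ca_k$. For $j=0,\dots,N$, let $k_j$ be the last index $i\in[k,l]$ with $a_i\le50^ja_k$. Then $k_j<l$ and $a_{k_j}>50^ja_k/25$. Hence the indices $k_j$ increase strictly, and

$$a_{k_j}>2a_{k_{j-1}}\ \ (j\ge1),\qquad a_i>a_{k_j}\ \ (k_j<i\le l).\tag{26}$$

In each case we construct $N+1$ unit vectors at mutual distance at least $1/80$. This is impossible, since comparing volumes shows that such a set has at most $161^m=N$ elements.

First let $a_i=\|v^i\|$. Take two of the indices $k_j$, say $i<i'$, and put $\Delta=z^i-z^{i'}$. By (23), $\Delta\ne0$. Convexity, (23) and (26) give

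$$(v^{i'})^T\Delta\le\Phi_i-\Phi_{i'}\le(v^i)^T\Delta,\qquad\Phi_i-\Phi_{i'}\ge\tfrac1{20}\|v^i\|\|\Delta\|.$$

Since $\|v^{i'}\|\ge2\|v^i\|$, we obtain

$$\Big(\frac{v^i}{\|v^i\|}-\frac{v^{i'}}{\|v^{i'}\|}\Big)^T\Delta\ge\frac{\Phi_i-\Phi_{i'}}{2\|v^i\|}\ge\frac{\|\Delta\|}{40}.$$

So the normalized gradients have the required separation.

Now let $a_i=R_i$, and put $u^i=z^i/\|z^i\|$, so that $\Phi(u^i)=R_i$. At $i=k_j$ we have $R_{i+1}>R_i$. Thus

$$1-\frac{2s_i}{\|z^i\|}\le\frac{\|z^{i+1}\|^2}{\|z^i\|^2}<\frac{\Phi_{i+1}}{\Phi_i}\le1-\frac{s_i\|v^i\|}{20\Phi_i}.$$

By homogeneity this gives $\|\nabla\Phi(u^i)\|<40R_i$. For $i'=k_{j'}$ with $j'<j$, convexity and (26) give

$$R_i/2\le\Phi(u^i)-\Phi(u^{i'})\le40R_i\|u^i-u^{i'}\|.$$

So the vectors $u^{k_j}$ have the required separation. This proves (25).

*Step 3: the angle.* By (22) and the hypothesis, $R_*=\liminf R_k$ is positive. By (25), there is a $\bar k$ such that $R_*/2\le R_k\le2CR_*$ for all $k\ge\bar k$.

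Take any $l>\bar k$ with $\|z^l\|\le\|z^{\bar k}\|/2$. Let $k$ be the last index in $[\bar k,l)$ with $\|z^k\|\ge2\|z^l\|$. The path from $z^k$ to $z^l$ has length at least $\|z^k\|/2$. Hence (23) and (25) give $\Phi_k\ge\|z^k\|\|v^l\|/(40C)$, that is,

$$\|v^l\|\le40CR_k\|z^k\|.$$

If $R_k\le1/25$, then (24) gives $\|z^k\|\le2\|z^{k+1}\|\le4\|z^l\|$. If $R_k>1/25$, then (17) and (22) give $\|v^l\|\le3\|z^l\|\le75R_k\|z^l\|$. In both cases,

$$\|v^l\|\le160CR_k\|z^l\|\le640C^2R_l\|z^l\|.$$

By (22),

$$\|z^l\|\|G^l\|\le2560C^2\Phi_l\le3840C^2(z^l)^TG^l.$$

Since $2\bar\omega=2C^{-3}\le1/(3840C^2)$, the proof is complete. ∎

We now return to the critical cone $K$ and regard it as a cone in $\Re^m$ by deleting the coordinates outside $\bar P$. Strict complementarity then means $K=\Re^m$.

**Theorem 3.2** *In the setting of Theorem 3.1, suppose that (10) holds and that $H^k=\tau I$ for all $k$, where $\tau\ge\lambda_{\max}(A_{\bar P\bar P})$. If the quantities (15) and (16) satisfy $\omega<\bar\omega$, then*

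$$\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}<1.$$

*In particular, $\omega<1/(4m^{3/2})$ suffices under strict complementarity.*

**Proof.** By Theorem 3.1, $z^k\to0$ Q-linearly in some norm. The triangle inequality in that norm and the equivalence of norms give a $c>0$ such that, for large $k$,

$$\|d^{\tau I}(x^k;\mathcal N)\|\ge\|d^k\|\ge c\|z^k\|.$$

Let $B=A_{\bar P\bar P}/\tau$, and define $T$ and $G$ as in Lemma 3.3. By Lemma 3.1, for large $k$ we have $z^k\in K$ and

$$d^{\tau I}(x^k;\mathcal N)=-G(z^k)+o(\|z^k\|).$$

Fix $\omega'\in(\omega,\bar\omega)$. It follows that, for large $k$,

$$\|G(z^k)\|\ge\tfrac c2\|z^k\|,\qquad\|z^{k+1}-T(z^k)\|\le\omega'\|G(z^k)\|.$$

Thus Lemma 3.3 applies to a tail of the sequence. For large $k$, it gives

$$\|T(z^k)\|\le\|z^k\|-\frac{(z^k)^TG(z^k)}{2\|z^k\|}\le\|z^k\|-\bar\omega\|G(z^k)\|.$$

Consequently

$$\|z^{k+1}\|\le\|z^k\|-(\bar\omega-\omega')\|G(z^k)\|\le\big(1-\tfrac c2(\bar\omega-\omega')\big)\|z^k\|.\qquad∎$$

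**Remark 2** Both expressions in (16) decrease with $m$, and $m\le n$. So the condition $\omega<\bar\omega$ can be enforced without knowing $x^*$ or any growth constant. For example, select the coordinates whose component of the full direction has magnitude at least $\hat\upsilon$ times the largest one, as in [14, Section 4.1]. Then $\omega\le\hat\upsilon\sqrt m$, and $\hat\upsilon<1/(4m^2)$ suffices under strict complementarity.

**Remark 3** Lemma 3.1 also recovers Proposition 3.1 without condition (i). Let $q<1$ be the limit superior in (ii). By (8), $z^k+d^{H^k}(x^k;\mathcal N)=\Pi_K(Q^kz^k)$, which has norm at most $(q+o(1))\|z^k\|$. The Euclidean Q-factor is therefore at most $q+\omega(1+q)$, and (iii) gives $\omega=0$. This direct argument needs $\omega<(1-q)/(1+q)$, so it deteriorates with the conditioning and gives nothing when $A_{\bar P\bar P}$ is singular. Theorem 3.2 has neither limitation.

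## 4 Examples

The following exact examples show the limits of the results. In all of them $\rho=e$, $D^k=H^k$, $\gamma=0$ and $\sigma=1/10$.

**Example 1 (the Euclidean conclusion fails for general blocks).** Let $f(x)=\frac12(x-e)^TA(x-e)-e^Tx$ and $H^k=16I$, where

$$A=\begin{pmatrix}8&-4&4\\-4&12&1\\4&1&12\end{pmatrix}.$$

The eigenvalues of $A$ are $13$ and $(19\pm\sqrt{137})/2$. Thus $0\prec A\prec16I$ and $x^*=e$. Start from $z^0=(1,8,4)$ and repeat the blocks $\{2\},\{1\},\{1\},\{3\},\{1\},\{1\}$. The first three iterations are as follows.

| $k$ | $z^k$ | $Az^k$ | $\mathcal J^k$ | $z^{k+1}$ |
|---|---|---|---|---|
| 0 | $(1,8,4)$ | $(-8,96,60)$ | $\{2\}$ | $(1,2,4)$ |
| 1 | $(1,2,4)$ | $(16,24,54)$ | $\{1\}$ | $(0,2,4)$ |
| 2 | $(0,2,4)$ | $(8,28,50)$ | $\{1\}$ | $(-\frac12,2,4)$ |

The map $S(z)=(-z_1,z_3,z_2)$ commutes with $A$, so $z^{k+3}=\frac12Sz^k$ for all $k$. Every component of $z^k-Az^k/16$ exceeds $-1$, which confirms that the full direction is always $-Az^k/16$.

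Both (3) and (4) hold with $\upsilon=1/53$, and every hypothesis of Proposition 3.1 holds except (iii). Yet every third step moves one error component away from zero and leaves the others unchanged. So convergence is not Q-linear in the Euclidean norm, nor in any weighted $\ell_p$ norm.

**Example 2 (both alternatives occur).** Let $f(x)=\frac12(x_1-1)^2+\frac14(x_2-1)^4-e^Tx$, $H^k=2I$ and $\mathcal J^k=\mathcal N$. From $x^0=(3/2,1)$, the error halves at every step. So alternative (a) holds although $F$ lacks quadratic growth at $x^*=e$. From $x^0=(1,3/2)$, we get $z_2^{k+1}=z_2^k-(z_2^k)^3/2$, and alternative (b) holds.

**Example 3 (twice differentiability is needed).** Let $n=1$ and $f(x)=\varphi(x-3)-x$, where $\varphi(z)=8z^2$ for $z\ge0$ and $\varphi(z)=z^2/2$ for $z<0$. This $f$ is strongly convex with Lipschitz gradient, and $x^*=3$.

Start from $x^0=4$ and let $H^k$ alternate between $16/3$ and $8/9$. The errors are $1,-2,\frac14,-\frac12,\dots$. The ratio of the actual decrease to $-\ell_{x^k}(d^k)$ alternates between $1/8$ and $1/3$, so the Armijo condition holds. Convergence is R-linear, but it is not Q-linear in any norm.

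**Example 4 (convexity is needed).** Let $f(x)=x_1x_2-e^Tx$ and $H^k=I$. On $(0,1]^2$ we have $F(x)=x_1x_2$, and both components of the full direction equal $-\min\{x_1,x_2\}$. Selecting the larger coordinate satisfies (3) with $\upsilon=1$. The Armijo condition holds because $F$ is linear along each step. The method is then Euclid's subtraction algorithm.

Start from $(1,\xi)$, where $\xi\in(0,1)$ is irrational with partial quotients $a_1,a_2,\dots$. The iterates converge to the stationary point $0$. Stage $j$ consists of $a_j$ subtractions, and during its first $\lfloor a_j/2\rfloor$ steps

$$\|x^k\|\ge\tfrac12\prod_{i<j}(a_i+1)^{-1}.$$

If $a_j$ grows fast enough, then $\limsup\|x^k\|^{1/k}=1$, so convergence is not even R-linear. The last step of each stage has length at least $\|x^k\|/\sqrt5$, so alternative (b) fails as well. The R-linear convergence theorem for the Gauss-Southwell-q rule [13, Theorem 3] covers nonconvex quadratic $f$. This example shows that it does not extend to the Gauss-Southwell-r rule in that generality.

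## 5 Conclusions and Extensions

For the CGD method with unit steps and either Gauss-Southwell rule, quadratic growth along the iterates is necessary and sufficient for Q-linear convergence in some norm, provided $f$ is twice differentiable at a cluster point. With constant scalar scaling, the Euclidean norm can be used once the blocks omit a small enough fraction of the full direction. That fraction is independent of the conditioning.

We do not claim that the thresholds (16) are sharp. Without strict complementarity our threshold is doubly exponentially small in $m$, so its value is only qualitative. Is a polynomial threshold valid there, and must the threshold tend to zero with $m$ at all? Our identification argument also relies on unit steps, and we have not treated line searches that shorten the step infinitely often.
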